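\documentclass[reqno,a4paper,12pt]{amsart}

\numberwithin{equation}{section}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\n{{\mathbf n}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title[Dimension dependence of the Cheeger constant]{The Cheeger constant of a Gaussian mixture \\ can depend on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Liehr proved that the Cheeger constant of a mixture of two standard Gaussians does not depend on the ambient dimension. We show that this does not extend to general finite mixtures. In a sufficiently high dimension $n$, we construct a mixture
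$$\mu(x)=\frac1k\sum_{j=1}^k\gamma_n(x-a_j)$$
of standard Gaussians whose Cheeger constant $h_\mu$ strictly decreases when the same centers are regarded as points of $\R^{n+1}$. It also decreases when the centers are brought closer together by a suitable orthogonal projection, and in $\R^{n+2}$ the mixture has uncountably many Cheeger sets. One can make $h_\mu$ arbitrarily small, but we obtain no explicit bound on $n$ or $k$. In the opposite direction, additional dimensions divide the Cheeger constant of any finite mixture by at most $(1+\frac\pi2h_\mu^2)^{1/2}$.
\end{abstract}

\maketitle

\section{Introduction and results}

Consider a probability measure $\mu$ on $\R^n$ with a positive continuous density, which we also denote by $\mu$. A set $E$ of locally finite perimeter with reduced boundary $\partial^*E$ has the weighted perimeter
$$
P_\mu(E)=\int_{\partial^*E}\mu\,d\mathcal H^{n-1}.
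$$
With the abbreviation $\langle t\rangle=\min\{t,1-t\}$, the Cheeger constant is
$$
h_\mu=\inf_{0<\mu(E)<1}\frac{P_\mu(E)}{\langle\mu(E)\rangle}.
$$
The quotient is the Cheeger ratio of $E$. Its minimizers, identified up to null sets, are the Cheeger sets of $\mu$. Using the lower Minkowski content in place of $P_\mu$ leads to the same constant \cite{ADG}. By the coarea formula, $h_\mu$ is also the best constant in
\begin{equation}\label{eq:L1}
h_\mu\min_{c\in\R}\int|f-c|\,d\mu\le\int|\nabla f|\,d\mu .
\end{equation}
The standard Gaussian measure $\gamma_n$ on $\R^n$ has $h_{\gamma_n}=\sqrt{2/\pi}$ for every $n$.

This paper concerns the finite Gaussian mixtures
\begin{equation}\label{eq:mixture}
\mu(x)=\sum_{j=1}^kp_j\,\gamma_n(x-a_j),\qquad p_j>0,\quad \sum_{j=1}^kp_j=1 .
\end{equation}
For $k=2$, the isoperimetric problem was posed in \cite{CMV} and studied in \cite{Berry}, and Cheeger's problem was recently solved by Liehr \cite{Liehr}. He showed that, for $a_1\ne a_2$, the Cheeger sets are half-spaces orthogonal to $a_1-a_2$, and that there are at most two of them up to complements. Thus $h_\mu$ is determined by the weights and the distance between the centers, and $n$ plays no role.

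This last conclusion makes sense for any number of components. Regarding the centers as points of $\R^{n+\ell}$ replaces $\mu$ by $\mu\otimes\gamma_\ell$. The new coordinates are noise, independent of the component from which a point was drawn. We ask whether an optimal cut can always ignore them, that is, whether
\begin{equation}\label{eq:question}
h_{\mu\otimes\gamma_\ell}=h_\mu
\end{equation}
for every mixture \eqref{eq:mixture}. This would reduce Cheeger's problem to the affine span of the centers.

Several facts speak for \eqref{eq:question}. A mixture has variance at least one in every direction, so the new directions are the narrowest available. The optimal $L^2$-Poincar\'e and logarithmic Sobolev constants tensorize, and therefore are the same for $\mu$ and $\mu\otimes\gamma_\ell$; see \cite{BGMZ,CCN} for dimension-free bounds on them. Moreover, \eqref{eq:question} would imply that projecting the centers cannot make a mixture easier to cut. The corresponding monotonicity of R\'enyi entropies holds for all contractions of the centers, by a theorem of Aishwarya and Li \cite{AL}.

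For arbitrary product measures, Bobkov and Houdr\'e \cite{BH} showed that the Cheeger constant tensorizes up to the factor $2\sqrt6$. Isoperimetric sets that involve both factors occur when a Gaussian is multiplied by Lebesgue measure \cite{FMP} or by the uniform measure on an interval \cite{Milman}; see also the stability analysis in \cite{BBC}. These examples do not decide \eqref{eq:question}, since their other factor is not a mixture of translates of the same Gaussian. We know of no earlier counterexample.

\subsection{Main results}
For a mixture \eqref{eq:mixture} and a linear map $\Pi:\R^n\to\R^n$, let $\mu^\Pi$ be the mixture on $\R^n$ with the same weights and the centers $\Pi a_1,\dots,\Pi a_k$.

\begin{theorem}\label{thm:main1}
For every $\delta>0$ there exist integers $n,k$, points $a_1,\dots,a_k\in\R^n$ and an orthogonal projection $\Pi$ of $\R^n$ such that the mixture $\mu=\frac1k\sum_{j=1}^k\gamma_n(\cdot-a_j)$ satisfies
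$$
h_{\mu\otimes\gamma_1}\le h_{\mu^\Pi}<h_\mu<\delta .
$$
\end{theorem}

Hence the dimension-independence found in \cite{Liehr} cannot be extended to all finite mixtures, even if the weights are equal and the Cheeger constant is small. The theorem also shows that the Cheeger constant may drop although no distance between two centers increases. The shape and the number of the Cheeger sets change as well.

\begin{corollary}\label{cor:sets}
Let $\mu$ be as in Theorem \ref{thm:main1} and let $\ell\ge1$. Then $\mu\otimes\gamma_\ell$ has Cheeger sets, and none of them has the form $A\times\R^\ell$. If $\ell\ge2$, there are uncountably many.
\end{corollary}

The next statement limits the size of the effect. Its first identity is a standard consequence of Ehrhard symmetrization.

\begin{theorem}\label{thm:main2}
For every mixture \eqref{eq:mixture} and every $\ell\ge1$ one has $h_{\mu\otimes\gamma_\ell}=h_{\mu\otimes\gamma_1}$ and
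$$
\frac{h_\mu}{\sqrt{1+\frac\pi2h_\mu^2}}\le h_{\mu\otimes\gamma_1}\le h_\mu .
$$
\end{theorem}

So \eqref{eq:question} holds up to a relative error $O(h_\mu^2)$, while no smallness assumption on $h_\mu$ that is uniform in $n$ and $k$ removes the error. The proof of Theorem \ref{thm:main1} uses compactness. It gives no explicit values of $n$, $k$ or $h_\mu-h_{\mu\otimes\gamma_1}$, and we do not know the least $k$ for which \eqref{eq:question} fails.

\subsection{Outline and proof approach}
A Gaussian of variance slightly above one is itself a mixture of standard Gaussians. Along a coordinate $y$, the extra variance lowers the density near $y=0$ and raises it for large $|y|$. If the optimal cut meets such inflated components only where $|y|$ is large, then it is cheaper to use for $y$ a direction orthogonal to all centers. The difficulty is to arrange this for every direction in the span of the centers at once.

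Section \ref{sec:prelim} collects general properties of Cheeger sets. In Section \ref{sec:planar} we find a planar measure $w(\tau)\gamma_1(y)$ whose Cheeger cuts enter the region $|\tau|>30$, and do so only where $|y|\ge2$. In Section \ref{sec:realization} we reproduce $w$ by a mixture of Gaussians of variance $\frac12$ on $\R^N$, in which $\tau$ controls the frequency of rare large coordinates. Now $\frac12$ is the limiting variance of the norm of a high-dimensional standard Gaussian vector. In Section \ref{sec:main1} we therefore interpret each of the $N$ coordinates as the norm of a block of variables, which yields Theorem \ref{thm:main1} and Corollary \ref{cor:sets}. Theorem \ref{thm:main2} is proved in Section \ref{sec:main2}.

\section{Isoperimetric inequalities for products}\label{sec:prelim}

\subsection{Preliminaries}
Every measure whose Cheeger constant we consider has a positive continuous density on a product of open intervals, and perimeters are taken relative to this domain. We write $\sigma_E=\mu\,\mathcal H^{n-1}|_{\partial^*E}$ for the surface measure of $E$ and $\n$ for its unit normal; see \cite{Maggi} for background. Weak convergence of measures is tested against bounded continuous functions. By \eqref{eq:L1}, passing to a $1$-Lipschitz image of a measure does not decrease the Cheeger constant. In particular, $h_{\nu\otimes\gamma_1}\le\sqrt{2/\pi}<1$ for every $\nu$.

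Let $\varphi$ and $\Phi$ be the density and the distribution function of $\gamma_1$, and let $I=\varphi\circ\Phi^{-1}$. This function is concave and symmetric about $\frac12$, and $I(t)/t\to\infty$ as $t\to0$. We count the empty set and the whole space as half-spaces. The Gaussian isoperimetric inequality states that $P_{\gamma_n}(E)\ge I(\gamma_n(E))$, with equality exactly for half-spaces \cite{CK,CFMP}. Its functional form \cite{Bobkov} is
\begin{equation}\label{eq:bobkov}
I\Big(\int f\,d\gamma_n\Big)\le\int\big(I(f)+|\nabla f|\big)\,d\gamma_n
\end{equation}
for Lipschitz $f:\R^n\to[0,1]$. Both inequalities pass to $1$-Lipschitz images of $\gamma_n$. For the Ornstein--Uhlenbeck semigroup $Q_s$ we use Ledoux's estimate \cite{Ledoux}
\begin{equation}\label{eq:ledoux}
\int|f-Q_sf|\,d\gamma_n\le\sqrt{2/\pi}\,\arccos(e^{-s})\int|\nabla f|\,d\gamma_n .
\end{equation}
Applied to half-spaces with $s\to\infty$, it gives
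\begin{equation}\label{eq:parabola}
I(t)\ge2\sqrt{2/\pi}\;t(1-t).
\end{equation}

For $f\in BV_{\rm loc}$ and a function $p\ge0$, the expression $\int\sqrt{|Df|^2+p^2}\,d\nu$ denotes the total variation of the vector measure $(Df,p\,dx)$, weighted by the density $\nu$. The following lemma is the standard content of Ehrhard's symmetrization \cite{Ehrhard}.

\begin{lemma}\label{lma:sections}
Let $\lambda$ be either $\gamma_\ell$ or a measure on an interval whose isoperimetric sets are exactly the traces of half-lines. If $E$ is a Cheeger set of $\nu\otimes\lambda$, then almost every section $E_x=\{y:(x,y)\in E\}$ is the trace of a half-space. Moreover, for every $\ell\ge1$,
\begin{equation}\label{eq:ehrhard}
h_{\nu\otimes\gamma_\ell}=\inf_f\frac{\int\sqrt{|Df|^2+I(f)^2}\,d\nu}{\langle\int f\,d\nu\rangle},
\end{equation}
where $f\in BV_{\rm loc}$ takes values in $[0,1]$ and $0<\int f\,d\nu<1$. In particular, $h_{\nu\otimes\gamma_\ell}=h_{\nu\otimes\gamma_1}$.
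\end{lemma}
\begin{proof}
Put $f(x)=\lambda(E_x)$. By slicing, the $x$-marginal of $|\n_y|\sigma_E$ is $P_\lambda(E_x)\,d\nu$, and the $x$-marginal of $|\n_x|\sigma_E$ dominates $\nu|Df|$. Minkowski's inequality gives
$$
P_{\nu\otimes\lambda}(E)\ge\int\sqrt{|Df|^2+P_\lambda(E_x)^2}\,d\nu .
$$
Equality holds for sets of the form $\{y_1<u(x)\}$, by the formula for the perimeter of a subgraph; compare \cite[Section 4]{CFMP} and \cite[Proposition 2.5]{Milman}. Replacing $E$ by the subgraph with the same $f$ thus preserves the measure and does not increase the perimeter. The perimeter decreases strictly unless almost every $E_x$ is isoperimetric.
\end{proof}

\subsection{Properties of Cheeger sets}
We first bound integrals over a Cheeger cut by integrals over the whole space.

\begin{lemma}\label{lma:trace}
If $E$ is a Cheeger set of $\mu$ and $G\ge0$ is locally Lipschitz, then
$$
\int G\,d\sigma_E\le\int\big(|\nabla G|+h_\mu G\big)\,d\mu .
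$$
\end{lemma}
\begin{proof}
For the open set $A=\{G>t\}$ we have
$$
P_\mu(E)-h_\mu\,\mu(A)\le h_\mu\langle\mu(E\setminus A)\rangle\le P_\mu(E\setminus A)\le P_\mu(E)-\sigma_E(A)+P_\mu(A).
$$
Hence $\sigma_E(A)\le P_\mu(A)+h_\mu\,\mu(A)$. Integrate over $t>0$ and use the coarea formula.
\end{proof}

The first part of the next lemma uses the classical device of bisecting and reflecting a minimizer; see for instance \cite{Hutchings}.

\begin{lemma}\label{lma:structure}
Let $E$ be a Cheeger set of $\mu=\nu\otimes\gamma_\ell$.
\begin{enumerate}
\item If $\ell\ge3$, then $E=\{(x,y):(x,y\cdot\theta)\in E'\}$ for a unit vector $\theta$ and a Cheeger set $E'$ of $\nu\otimes\gamma_1$.
\item If $\ell=1$ and $\mu(E)\ne\frac12$, then $E$ has the form $A\times\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Claim (1).} Let $X$ be the set of $x$ with $0<\gamma_\ell(E_x)<1$. By Lemma \ref{lma:sections}, for almost every $x\in X$ the section $E_x$ is a half-space with a unit normal $\theta(x)$. Let $K$ be the subspace of vectors orthogonal to $\theta(x)$ for almost every $x\in X$. Let $Z$ be the countable set of unit vectors $e$ such that $\theta(x)=\pm e$ on a set of positive measure.

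Suppose that $K$ has codimension at least two. Since $\ell\ge3$, a generic two-dimensional subspace contains no unit vector of $K\cup Z$. By the intermediate value theorem, it contains a unit vector $e$ such that $\{y\cdot e=0\}$ bisects the measure of $E$. Take either half of $E$ together with its mirror image. The two resulting sets have measure $\mu(E)$, and their perimeters add up to at most $2P_\mu(E)$. Both are therefore Cheeger sets, and their sections are half-spaces. But their sections over $x$ are wedges, or complements of wedges, unless $\theta(x)\perp e$ or $\theta(x)=\pm e$. Thus $e\in K\cup Z$, a contradiction.

It follows that almost all $\theta(x)$ are parallel to one vector $\theta$. Then $E$ has the stated form, and $E'$ is a Cheeger set because $h_{\nu\otimes\gamma_\ell}=h_{\nu\otimes\gamma_1}$.

\textit{Claim (2).} We may assume that $\mu(E)<\frac12$. For small $t>0$ and $z\in\R$ let $E(z)=\{(x,y):(x,y\cos t+z\sin t)\in E\}$. These are the slices of a rotated copy of $E\times\R$, so
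$$
\int\mu(E(z))\,d\gamma_1(z)=\mu(E),\qquad
\int P_\mu(E(z))\,d\gamma_1(z)=\int\sqrt{1-\n_y^2\sin^2t}\;d\sigma_E .
$$
The difference $|\mu(E(z))-\mu(E)|$ is at most the total variation distance between $\gamma_1$ and the Gaussian with mean $z\sin t$ and variance $\cos^2t$. Hence there is $c>0$ such that $\mu(E(z))\le\frac12$ for $|z|\le c/t$ and all small $t$. Consequently,
$$
\int P_\mu(E(z))\,d\gamma_1(z)\ge h_\mu\big(\mu(E)-2\Phi(-c/t)\big)=P_\mu(E)-o(t^2).
$$
This forces $\n_y=0$ almost everywhere on $\partial^*E$.
\end{proof}

We also need the continuity of the Cheeger constant along certain sequences of mixtures.

\begin{lemma}\label{lma:compact}
Let $\eta_j\to\eta$ be weakly convergent probability measures on a compact set $B$, and let $\mu_b$ be nondegenerate Gaussian measures on $\R^d$ that depend continuously on $b\in B$. Let $\mu_{j,b}$ be $C$-Lipschitz images of standard Gaussian measures, with $C$ fixed, whose densities converge to $\mu_b$ uniformly on compact subsets of $B\times\R^d$. Put
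$$
\mu_j=\int\mu_{j,b}\,d\eta_j(b),\qquad \mu=\int\mu_b\,d\eta(b).
$$
Then $h_{\mu_j}\to h_\mu$. If the Cheeger ratio of $E_j$ for $\mu_j$ is $h_{\mu_j}+o(1)$, then a subsequence of $(E_j)$ converges in $L^1(\mu)$ to a Cheeger set of $\mu$, and the surface measures converge weakly. In particular, $\mu$ has a Cheeger set.
\end{lemma}
\begin{proof}
The densities $\mu_j$ converge to $\mu$ locally uniformly, hence in $L^1$. Likewise $\sup_b\|\mu_{j,b}-\mu_b\|_1\to0$. The infimum defining $h_\mu$ can be restricted to bounded sets, as one sees by intersecting with large balls. Therefore $\limsup h_{\mu_j}\le h_\mu$.

We may assume that $\mu_j(E_j)\le\frac12$. If $\mu_j(E_j)\to0$ along a subsequence, then $\one_{E_j}\to0$ locally in measure, and so $t_j=\sup_b\mu_{j,b}(E_j)\to0$. Gaussian isoperimetry for each $\mu_{j,b}$ then bounds the Cheeger ratio of $E_j$ from below by $I(t_j)/(Ct_j)\to\infty$, which is impossible.

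By $BV$ compactness, a subsequence converges to a set $E$ with $\mu(E)=\lim\mu_j(E_j)\in(0,\frac12]$, and $\sigma_E(O)\le\liminf\sigma_{E_j}(O)$ for all open sets $O$. Thus
$$
h_\mu\,\mu(E)\le P_\mu(E)\le\liminf P_{\mu_j}(E_j)\le\limsup P_{\mu_j}(E_j)\le h_\mu\,\mu(E).
$$
So $E$ is a Cheeger set, $h_{\mu_j}\to h_\mu$ along the subsequence, and the portmanteau theorem gives $\sigma_{E_j}\to\sigma_E$. The argument applies to every subsequence, so the whole sequence $h_{\mu_j}$ converges. For the last assertion take $\mu_{j,b}=\mu_b$ and $\eta_j=\eta$.
\end{proof}

\section{A planar model}\label{sec:planar}

For $\alpha>0$ and $M>31$ consider the probability density
$$
w(\tau)=\frac{\alpha\,e^{-\alpha|\tau|}}{2(1-e^{-\alpha M})},\qquad |\tau|<M .
$$
Its distribution function $W$ satisfies $w=\alpha\langle W\rangle+w(M)$. If $A\subset(-M,M)$ has the boundary points $\tau_1,\dots,\tau_j$, then $A$ or its complement is the symmetric difference of the smaller tails cut off by these points. Therefore
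$$
P_w(A)=\alpha\sum_{i=1}^j\langle W(\tau_i)\rangle+j\,w(M)\ge\alpha\langle w(A)\rangle+j\,w(M),
$$
with equality if $j=1$. Hence $h_w>\alpha$, and the isoperimetric sets of $w$ are exactly the traces of half-lines.

\begin{proposition}\label{prop:planar}
Let $0<\alpha\le\frac1{100}$ and let $M$ be sufficiently large, depending on $\alpha$. Then $h_{w\otimes\gamma_1}<\alpha$, and every Cheeger set $E$ of $w\otimes\gamma_1$ satisfies
$$
\sigma_E\big(\{|\tau|>30,\ |y|<2\}\big)=0,\qquad \sigma_E\big(\{|\tau|>30\}\big)>0 .
$$
\end{proposition}
\begin{proof}
Write $\mu=w\otimes\gamma_1$ and $h=h_\mu$. The set $\{\tau<sy\}$ has measure $\frac12$, and its Cheeger ratio is at most
$$
\frac{\alpha}{1-e^{-\alpha M}}\,\sqrt{1+s^2}\int e^{-\alpha s|y|}\,d\gamma_1(y).
$$
Choosing first $s>0$ small and then $M$ large gives $h<\alpha$.

Let $E$ be a Cheeger set. Since $h<h_w$, Lemma \ref{lma:structure}(2) shows that $\mu(E)=\frac12$. Thus $P_\mu(E)<\alpha/2$. By Lemma \ref{lma:sections}, almost all vertical sections and almost all horizontal sections $E^y=\{\tau:(\tau,y)\in E\}$ are traces of half-lines. Put $g(y)=w(E^y)$.

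\textit{The first assertion.} For almost every $y$,
$$
g(y)-\tfrac12=\int_{(-\infty,y)}\Phi\,Dg-\int_{(y,\infty)}(1-\Phi)\,Dg .
$$
We have $\int\varphi\,|Dg|\le\int|\n_y|\,d\sigma_E<\alpha/2$, the function $\Phi/\varphi$ is increasing, and $\varphi(2)>\frac1{20}$. Hence, for almost all $y,y'\in(-2,2)$,
$$
|g(y)-\tfrac12|<10\alpha,\qquad w(E^y\Delta E^{y'})\le\frac1{\varphi(2)}\int|\n_y|\,d\sigma_E<10\alpha .
$$
Since $w((0,30))\ge\frac12(1-e^{-30\alpha})\ge10\alpha$, the endpoint of $E^y$ lies in $[-30,30]$. Two such sections of opposite orientation would have a symmetric difference of measure at least $1-20\alpha>10\alpha$. After a reflection in $\tau$, if necessary, $E$ therefore coincides with $\{\tau<0\}$ on $\{|\tau|>30,\ |y|<2\}$. This proves the first assertion.

\textit{The second assertion.} Suppose that $\sigma_E(\{|\tau|>30\})=0$. Then $E$ coincides with $\{\tau<0\}$ on all of $\{|\tau|>30\}$, so $E=\{\tau<u(y)\}$ with $|u|\le30$. The vertical sections $\{u>\tau\}$ are nested half-lines. Hence $u$ is monotone, and after a reflection in $y$ it is nondecreasing. Since $\mu(E)=\frac12$ and $u\not\equiv0$, there is $y_0$ with $u(y_0)>0$.

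Let $\kappa:\R\to[0,1]$ be smooth with compact support in $(y_0,\infty)$, and put $\xi(y)=\int_{-\infty}^y\kappa/\varphi$. For small $s>0$ consider the sheared set $E_s=\{\tau<u(y)+s\xi(y)\}$. Along the boundary, the shear multiplies the density by $e^{-\alpha s\xi}$ and the length element by at most $1+s\xi'|\n_y|+O(s^2)$. The $y$-marginal of $\sigma_E$ dominates $w(u(y))\,d\gamma_1(y)$. Thus
\begin{gather*}
P_\mu(E_s)\le P_\mu(E)+s\int\big(\xi'|\n_y|-\alpha\xi\big)\,d\sigma_E+O(s^2),\\
0\le\mu(E_s)-\tfrac12\le s\int\xi\,w(u)\,d\gamma_1\le s\int\xi\,d\sigma_E .
\end{gather*}
We insert these bounds into $P_\mu(E_s)\ge h\langle\mu(E_s)\rangle$ and let $s\to0$. As the sections $E^y$ increase, the $y$-marginal of $|\n_y|\sigma_E$ is $\varphi\,Dg$, and we obtain
$$
(\alpha-h)\int\xi\,d\sigma_E\le\int\xi'|\n_y|\,d\sigma_E=\int\kappa\,Dg\le1 .
$$
On the other hand,
$$
\int\xi\,d\sigma_E\ge w(30)\int\xi\,d\gamma_1=w(30)\int\kappa(y)\,\frac{1-\Phi(y)}{\varphi(y)}\,dy .
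$$
Since $(1-\Phi(y))/\varphi(y)\sim1/y$, the last integral can be made arbitrarily large. This contradicts $h<\alpha$.
\end{proof}

From now on we use the functions
$$
q(y)=y^2-|y|-1,\qquad \chi(\tau)=\big(\max\{|\tau|-30,0\}\big)^2 .
$$
We have $q\ge-2$ everywhere and $q(y)\ge1$ for $|y|\ge2$. By Proposition \ref{prop:planar},
\begin{equation}\label{eq:planar}
\int\chi(\tau)\,q(y)\,d\sigma_E>0\quad\text{for every Cheeger set $E$ of }w\otimes\gamma_1 .
\end{equation}

\section{Realization of the model by a mixture}\label{sec:realization}

Let $\psi(s)=\pi^{-1/2}e^{-s^2}$ be the Gaussian density of variance $\frac12$. With a compactly supported probability measure $\eta$ on $[0,\infty)^N$ we associate
\begin{equation}\label{eq:nu}
\nu(r)=\int\psi^{\otimes N}(r-b)\,d\eta(b),\qquad
\beta_i(r)=\frac1{\nu(r)}\int b_i\,\psi^{\otimes N}(r-b)\,d\eta(b).
\end{equation}
Thus $\beta_i(r)$ is the conditional mean of the $i$-th coordinate of the center, given $r\in\R^N$.

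\begin{proposition}\label{prop:realization}
For every $0<\alpha\le\frac1{100}$ there exist $N\ge3$ and a compactly supported probability measure $\eta$ on $[0,\infty)^N$ such that $h_{\nu\otimes\gamma_1}<\alpha$ and every Cheeger set $E$ of $\nu\otimes\gamma_1$ satisfies
\begin{equation}\label{eq:criterion}
\int\beta_i(r)\,q(y)\,d\sigma_E>0,\qquad i=1,\dots,N .
\end{equation}
\end{proposition}

The integrals are finite by Lemma \ref{lma:trace}. Two lemmas prepare the proof. The first says that \eqref{eq:bobkov} remains almost true if the derivatives in the large coordinates are dropped. In it, $\E$ denotes integration against $\gamma_N$, and we write
$$
\nabla^-f=(\one_{\{x_i\le L\}}\partial_if)_{i=1}^N,\qquad \nabla^+f=(\one_{\{x_i>L\}}\partial_if)_{i=1}^N .
$$

\begin{lemma}\label{lma:low}
For every $\delta>0$ there is $L_0$ such that, for all $L\ge L_0$, all $N$ and all $C^1$ Lipschitz functions $f:\R^N\to[0,1]$,
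$$
I(\E f)\le\E\big[I(f)+|\nabla^-f|\big]+\delta\,\big(1+\E|\nabla f|\big).
$$
\end{lemma}
\begin{proof}
Let $\E_L$ be the conditional expectation given $(\max\{x_i,L\})_{i=1}^N$. Under this conditioning, the coordinates above $L$ are fixed and the others are independent Gaussians conditioned on $(-\infty,L]$. Their law is a $1$-Lipschitz image of a standard Gaussian, so \eqref{eq:bobkov} gives
$$
\E\,I(\E_Lf)\le\E\big[I(f)+|\nabla^-f|\big].
$$
In dimension one, let $\rho(s,L)\le1$ be the norm of $\E_LQ_s$ on the mean-zero functions in $L^2(\gamma_1)$. For fixed $s>0$ we have $\rho(s,L)\to0$ as $L\to\infty$, because $Q_s$ is compact and $\E_L\to\E$ strongly. The operator $\E_LQ_s$ fixes constants and preserves means. Its $N$-th tensor power therefore has the same norm on mean-zero functions, as in the tensorization of maximal correlation \cite{Witsenhausen}. Together with \eqref{eq:ledoux}, this shows that
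$$
\E|\E_Lf-\E f|\le\|f-Q_sf\|_1+\|\E_LQ_sf-\E f\|_2\le2\sqrt s\;\E|\nabla f|+\rho(s,L).
$$
By uniform continuity, $|I(t)-I(t')|\le\delta/2+C_\delta|t-t'|$ on $[0,1]$. It remains to choose first $s$ small and then $L$ large.
\end{proof}

\subsection{Construction}
Fix $\alpha$, $M$ and $w$ as in Proposition \ref{prop:planar}. For an integer $R\ge2$ define
$$
v(s)=c_R\int_0^Re^{2ts-t^2}\,dt,\qquad c_R^{-2}=\int_0^R\!\!\int_0^Re^{2tt'}\,dt\,dt' .
$$
Then $c_R\le e^{-(R-1)^2}$, and $v$ is positive and increasing. From $\psi(s-t)=e^{2ts-t^2}\psi(s)$ and $2ts-t^2\le s^2$ we get
\begin{equation}\label{eq:v}
\int v^2\psi=1,\qquad (v\psi)'=c_R\big(\psi-\psi(\cdot-R)\big),\qquad v(R/2)\le c_RRe^{R^2/4} .
\end{equation}
In particular, $v(R/2)\to0$ as $R\to\infty$. For large $N$ and $\tau\in[-M,M]$ put
\begin{gather*}
p_\tau=\frac{c_R(\tau+M)}{\sqrt N},\qquad d_\tau=\frac{\chi(\tau)}{R\sqrt N},\\
\lambda_\tau=(1-p_\tau)\,\psi(\cdot-d_\tau)+p_\tau\,\psi(\cdot-d_\tau-R),\\
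\nu_\tau=\lambda_\tau^{\otimes N},\qquad \nu=\int\nu_\tau\,w(\tau)\,d\tau .
\end{gather*}
Sparse mixtures like $\nu_\tau$ are familiar from detection theory \cite{Ingster,DJ}. The measure $\nu$ has the form \eqref{eq:nu}, where $\eta$ is the law of the vector with coordinates
\begin{equation}\label{eq:b}
b_i=d_\tau+R\,\omega_i .
\end{equation}
Here $\tau$ has law $w$ and, given $\tau$, the $\omega_i$ are independent Bernoulli variables with mean $p_\tau$. The second term in \eqref{eq:b} will determine the Cheeger sets, and the first will determine the sign in \eqref{eq:criterion}.

Let $\Psi$ be the primitive of $v$ with $\int\Psi\psi=0$, and set
$$
T(r)=\frac1{\sqrt N}\sum_{i=1}^N\Psi(r_i)-M,\qquad U(r)=|\nabla T(r)|^2=\frac1N\sum_{i=1}^Nv(r_i)^2 .
$$

\begin{lemma}\label{lma:choice}
One can choose $N=N(R)\ge3$ so that the following statements hold.
\begin{enumerate}
\item For all $\tau$ one has $p_\tau\le1/R$ and
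$$
\int e^{2Rs-R^2}\,d\lambda_\tau(s)\le2,\qquad \int\big(|U-1|+|\nabla U|\big)\,d\nu_\tau\le R^{-2}.
$$
\item For all $\tau$, the increasing map $S_\tau$ that sends $\gamma_1$ to $\lambda_\tau$ satisfies $S_\tau'\le\frac34$ and $S_\tau(R/2)\le R/2$.
\item $\sup_\tau\int(T-\tau)^2\,d\nu_\tau\to0$ as $R\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We fix $R$ and let $N\to\infty$. All limits are uniform in $\tau$.

\textit{Claim (1).} The functions $e^{2Rs-R^2}$, $v$, $v'$ and $\Psi$ grow at most exponentially, so their moments under $\lambda_\tau$ tend to those under $\psi$. Thus the first integral tends to $1$. The mean of $U$ tends to $1$, while its variance and $\int|\nabla U|^2\,d\nu_\tau$ are $O(1/N)$.

\textit{Claim (2).} We have $S_\tau(R/2)\to R/(2\sqrt2)$. To bound $S_\tau'$ we may discard the translation by $d_\tau$. Let $F\ge F_0$ be the upper tail functions of $\lambda_\tau$ and $\psi$. The function $H=\psi/F_0$ is increasing, and $H(s)\sim2s$ as $s\to\infty$. Since $I(t)/t$ decreases and $I(F_0)=\psi/\sqrt2$, at $s=S_\tau(x)$ we have
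$$
\sqrt2\,S_\tau'(x)=\frac{\sqrt2\,I(F(s))}{\lambda_\tau(s)}\le\frac{H(s)F(s)}{\lambda_\tau(s)}\le\min\Big\{\frac{1+p_\tau/F_0(s)}{1-p_\tau},\ \frac{H(s)}{H(s-R)}\Big\}.
$$
The second entry of the minimum is close to $1$ for $s\ge K$ if $K$ is large. The first tends to $1$ uniformly on $s\le K$. As $1/\sqrt2<\frac34$, the claim follows.

\textit{Claim (3).} We have $\int v\psi=c_RR$. Integration by parts and \eqref{eq:v} give $c_R\int\Psi\,\psi(\cdot-R)=\int v^2\psi=1$. Hence the mean of $T$ under $\nu_\tau$ tends to $\tau+c_R\chi(\tau)$, and its variance tends to $\int\Psi^2\psi$. It suffices to show that $\int\Psi^2\psi\to0$ as $R\to\infty$. By \eqref{eq:v} and the Poincar\'e inequality, the functions $\Psi$ are bounded in $W^{1,2}(\psi)$, so they are precompact in $L^2(\psi)$. Every limit has mean zero and is constant, because $\Psi'=v\to0$ locally uniformly.
\end{proof}

\subsection{Convergence of the Cheeger sets}

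\begin{proof}[Proof of Proposition \ref{prop:realization}]
Take $N=N(R)$ from Lemma \ref{lma:choice} and write $h_R=h_{\nu\otimes\gamma_1}$ and $h=h_{w\otimes\gamma_1}$. We show that every sufficiently large $R$ works. Throughout, $o(1)$ refers to $R\to\infty$ and is uniform in all other variables.

\smallskip
\textit{Step 1: the upper bound.} By Lemma \ref{lma:choice}, the law of $T$ under $\nu$ tends to $w$, and $\int|U-1|\,d\nu\to0$. For $f\in C_c^1(\R^2)$ we apply \eqref{eq:L1} to $f(T(r),y)$ and pass to the limit. This gives
$$
(\limsup h_R)\,\min_c\int|f-c|\,d(w\otimes\gamma_1)\le\int|\nabla f|\,d(w\otimes\gamma_1).
$$
Therefore $\limsup h_R\le h<\alpha$.

\smallskip
\textit{Step 2: averaging.} Let $E_R$ be Cheeger sets of $\nu\otimes\gamma_1$ along any sequence $R\to\infty$. Passing to complements, we assume that their measures $m_R$ are at most $\frac12$. Define a measure $\Sigma_R$ on $[-M,M]\times\R$ by
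$$
\int G\,d\Sigma_R=\int\Big(\frac1{\nu(r)}\int G(\tau,y)\,\nu_\tau(r)\,w(\tau)\,d\tau\Big)\,d\sigma_{E_R}(r,y).
$$
Its total mass is $h_Rm_R$. In Steps 2--4 we prove that a subsequence of $(\Sigma_R)$ converges weakly to the surface measure of a Cheeger set of $w\otimes\gamma_1$.

For fixed $R$, approximate $\one_{E_R}$ in $L^1$ by smooth compactly supported functions $f:\R^{N+1}\to[0,1]$ such that $|\nabla f|\,\nu\otimes\gamma_1$ converges weakly to $\sigma_{E_R}$. Put
$$
A(\tau,y)=\int|\nabla f(r,y)|\,d\nu_\tau(r),\qquad \Sigma_R'=A\;w\otimes\gamma_1 .
$$
We fix an approximation $f$ so close that $\Sigma_R'$ is within $1/R$ of $\Sigma_R$ in the bounded Lipschitz distance and
\begin{equation}\label{eq:close}
\sup_\tau\int|f-\one_{E_R}|\,d(\nu_\tau\otimes\gamma_1)\le1/R .
\end{equation}
Split $\nabla_rf=\nabla^+f+\nabla^-f$ at the level $L=R/2$. Let $A^+$, $A^-$ and $A^0$ be the $\nu_\tau$-integrals of $|\nabla^+f|$, $|\nabla^-f|$ and $|\partial_yf|$. These three parts of the gradient are orthogonal, so Minkowski's inequality gives
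\begin{equation}\label{eq:pyth}
(A^+)^2+(A^-)^2+(A^0)^2\le A^2 .
\end{equation}

Let $\zeta(r)$ equal $1$ where $U\le1+1/R$, vanish where $U\ge1+2/R$, and be affine in $U$ in between. By Lemma \ref{lma:choice}(1), $\int(1-\zeta+|\nabla\zeta|)\,d\nu_\tau\le1/R$. Define
$$
g_R(\tau,y)=\int f(r,y)\,\zeta(r)\,d\nu_\tau(r).
$$
Clearly $|\partial_yg_R|\le A^0$.

To estimate $\partial_\tau g_R$, note that \eqref{eq:v} gives $\partial_\tau\lambda_\tau=-(V_\tau\lambda_\tau)'$, where
$$
V_\tau(s)=\frac1{\sqrt N}\Big(\frac{\chi'(\tau)}R+\frac{(v\psi)(s-d_\tau)}{\lambda_\tau(s)}\Big).
$$
Thus $\partial_\tau g_R=\int\mathbf V\cdot\nabla_r(f\zeta)\,d\nu_\tau$ with $\mathbf V=(V_\tau(r_i))_{i=1}^N$. Since $v$ increases and $d_\tau\ge0$,
$$
|V_\tau(s)|\le\frac1{\sqrt N}\Big(\frac{2M}R+\frac{v(s)}{1-1/R}\Big).
$$
Hence $|\mathbf V|\le1+o(1)$ on the support of $\zeta$. The part of $\mathbf V$ formed by the coordinates with $r_i\le R/2$ has norm at most $2M/R+2v(R/2)=o(1)$. It follows that
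\begin{equation}\label{eq:tau}
|\partial_\tau g_R|\le A^++o(1)(1+A).
\end{equation}

Finally, apply Lemma \ref{lma:low} with $L=R/2$ to $x\mapsto f(S_\tau(x_1),\dots,S_\tau(x_N),y)$. By Lemma \ref{lma:choice}(2) and $|g_R-\int f\,d\nu_\tau|\le1/R$, we get
$$
I(g_R)\le\tfrac34A^-+\int I(f)\,d\nu_\tau+o(1)(1+A).
$$
Since $I(f)=I(|f-\one_{E_R}|)$, Jensen's inequality and \eqref{eq:close} show that $\int I(f)\,d(\nu\otimes\gamma_1)\le I(1/R)$. Combining the three estimates with \eqref{eq:pyth}, we obtain for every open subset $O$ of the strip
\begin{equation}\label{eq:liminf}
\int_O\sqrt{|\nabla g_R|^2+\tfrac{16}9I(g_R)^2}\;d(w\otimes\gamma_1)\le\Sigma_R'(O)+o(1).
\end{equation}

\smallskip
\textit{Step 3: the measures $m_R$ stay away from zero.} Put $t_R(\tau)=(\nu_\tau\otimes\gamma_1)(E_R)$, so that $m_R=\int t_R\,w$. By Lemma \ref{lma:choice}(2) and Gaussian isoperimetry,
$$
\int I(t_R)\,w\le P_{\nu\otimes\gamma_1}(E_R)=h_Rm_R<m_R .
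$$
By \eqref{eq:parabola} we have $I(t)\ge t$ on $[0,\frac14]$. Hence $\max t_R>\frac14$. The function $t_R$ is within $2/R$ of $\int g_R(\cdot,y)\,d\gamma_1(y)$, so \eqref{eq:tau} bounds its oscillation by $m_R/w(M)+o(1)$. Therefore
$$
\tfrac14<m_R+\frac{m_R}{w(M)}+o(1).
$$

\smallskip
\textit{Step 4: the limit.} By \eqref{eq:liminf} and $BV$ compactness, a subsequence of $(g_R)$ converges in $L^1(w\otimes\gamma_1)$ to a function $g$. Its integral is $m_\infty=\lim m_R\in(0,\frac12]$. Apply \eqref{eq:ehrhard} with the base measure $w\otimes\gamma_1$, and recall that $h_{w\otimes\gamma_2}=h$. Lower semicontinuity, \eqref{eq:liminf} and Step 1 then give
\begin{align*}
hm_\infty&\le\int\sqrt{|Dg|^2+I(g)^2}\;d(w\otimes\gamma_1)\le\int\sqrt{|Dg|^2+\tfrac{16}9I(g)^2}\;d(w\otimes\gamma_1)\\
&\le\liminf h_Rm_R\le\limsup h_Rm_R\le hm_\infty .
\end{align*}
Equality holds throughout, so $I(g)=0$ almost everywhere. Thus $g=\one_E$ for a Cheeger set $E$ of $w\otimes\gamma_1$, and the total mass of $\Sigma_R'$ tends to that of $\sigma_E$. By \eqref{eq:liminf}, also $\sigma_E(O)\le\liminf\Sigma_R'(O)$ for all open $O$. Hence $\Sigma_R'$ and $\Sigma_R$ converge weakly to $\sigma_E$.

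\smallskip
\textit{Step 5: the sign.} The function $\chi(\tau)q(y)$ is continuous and bounded below. Along the subsequence of Step 4, \eqref{eq:planar} therefore gives
\begin{equation}\label{eq:positive}
\liminf\int\chi q\,d\Sigma_R\ge\int\chi q\,d\sigma_E>0 .
\end{equation}
By \eqref{eq:b}, $\beta_i(r)=\E[d_\tau\,|\,r]+R\,\E[\omega_i\,|\,r]$. Bayes' formula shows that
$$
0\le\E[\omega_i\,|\,r,\tau]\le\frac{p_\tau}{1-p_\tau}\,e^{2R(r_i-d_\tau)-R^2}\le\frac{4Mc_R}{\sqrt N}\,e^{2Rr_i-R^2}.
$$
By Lemma \ref{lma:trace} and Lemma \ref{lma:choice}(1), $\int e^{2Rr_i-R^2}\,d\sigma_{E_R}\le2(2R+1)$. Since $q\ge-2$, we conclude that for every $i$
$$
R\sqrt N\int\beta_i\,q\,d\sigma_{E_R}\ge\int\chi q\,d\Sigma_R-16MR^2(2R+1)\,c_R .
$$
The last term tends to zero. By \eqref{eq:positive}, every sequence of Cheeger sets $E_R$ thus contains one that satisfies \eqref{eq:criterion}. Hence \eqref{eq:criterion} holds for all Cheeger sets once $R$ is large.
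\end{proof}

\section{Proof of Theorem \ref{thm:main1} and Corollary \ref{cor:sets}}\label{sec:main1}

Fix $\alpha$, $N$ and $\eta$ as in Proposition \ref{prop:realization}. Let $m$ be a large integer, and put $\eps=2/\sqrt m$ and $n=N(m+1)$. We split $x\in\R^n$ into $N$ blocks $x_i=(z_i,y_i)\in\R^m\times\R$. Let $\Pi$ be the orthogonal projection that sets $y_1,\dots,y_N$ to zero.

Let $b$ have law $\eta$ and let $Z,Z'$ have law $\gamma_n$, all three being independent. Define a random center $X\in\R^n$ blockwise by
$$
X_i=\Big(\frac{\eps b_i}{1-\eps b_i}\Big)^{1/2}Z_i' .
$$
Let $\mu_m$ and $\mu_m^\Pi$ be the laws of $Z+X$ and $Z+\Pi X$. Given $b$, the $i$-th block of $Z+X$ is a centered Gaussian with covariance $(1-\eps b_i)^{-1}\mathrm{Id}$.

\begin{proposition}\label{prop:lift}
For all sufficiently large $m$ one has $h_{\mu_m^\Pi}<h_{\mu_m}<\alpha$.
\end{proposition}
\begin{proof}
\textit{Step 1: reduction to $2N$ variables.} Put $r_i=|z_i|-\sqrt m$. Let $\tilde\mu_m$ and $\bar\mu_m$ be the images of $\mu_m$ and $\mu_m^\Pi$ under the $1$-Lipschitz map $x\mapsto(r,y)$, and let $\tilde h_m$ and $\bar h_m$ be their Cheeger constants. Then $h_{\mu_m^\Pi}\le\bar h_m$.

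The density $\mu_m$ depends only on $|x_1|,\dots,|x_N|$. Spherical symmetrization in the $i$-th block replaces each spherical section of a set by the cap of equal area around the $y_i$-axis. It preserves the measure and does not increase the weighted perimeter \cite[Proposition 3 and Remark 4]{MHH}. It also preserves the symmetries in the other blocks. After $N$ symmetrizations the set depends only on $(r,y)$, and for such sets the measure and the perimeter can be computed with $\tilde\mu_m$. Hence $h_{\mu_m}=\tilde h_m$, and it suffices to prove that $\bar h_m<\tilde h_m<\alpha$.

\smallskip
\textit{Step 2: expansion of the densities.} Given $b$, the variable $r_i>-\sqrt m$ has a density proportional to
$$
\Big(1+\frac{r_i}{\sqrt m}\Big)^{m-1}\exp\Big(-(1-\eps b_i)\big(\sqrt m\,r_i+\tfrac12r_i^2\big)\Big).
$$
This tends to $e^{-r_i^2+2b_ir_i}$ locally uniformly and is bounded by $e^{-r_i^2/4+C|r_i|}$. So the conditional density $\psi_{m,b}$ of $r$ tends to $\psi^{\otimes N}(\cdot-b)$ locally uniformly and in $L^1$, uniformly in $b$. We have
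$$
\bar\mu_m(r,y)=\gamma_N(y)\int\psi_{m,b}(r)\,d\eta(b),\qquad
\tilde\mu_m(r,y)=\gamma_N(y)\int\psi_{m,b}(r)\,J_{m,b}(y)\,d\eta(b),
$$
where
$$
J_{m,b}(y)=\prod_{i=1}^N(1-\eps b_i)^{1/2}\,e^{\eps b_iy_i^2/2}\ge1-C\eps .
$$
Lemma \ref{lma:compact} applies to $\tilde\mu_m\to\nu\otimes\gamma_N$. It gives $\tilde h_m\to h_{\nu\otimes\gamma_N}=h_{\nu\otimes\gamma_1}<\alpha$.

Next, $\frac2\eps(J_{m,b}-1)\to\sum_ib_i(y_i^2-1)$ locally uniformly and in $L^1(\gamma_N)$, uniformly in $b$. Put
$$
G_m=\frac2\eps\Big(1-\frac{\bar\mu_m}{\tilde\mu_m}\Big),\qquad G(r,y)=\sum_{i=1}^N\beta_i(r)\,(y_i^2-1).
$$
Then the functions $G_m$ are uniformly bounded below, $G_m\to G$ locally uniformly, and $G_m\tilde\mu_m\to G\;\nu\otimes\gamma_N$ in $L^1$.

\smallskip
\textit{Step 3: comparison.} Suppose that $\bar h_m\ge\tilde h_m$ for infinitely many $m$. For these $m$, choose sets $E_m$ whose Cheeger ratio for $\tilde\mu_m$ is at most $\tilde h_m+\eps^2$. Since $P_{\bar\mu_m}(E_m)\ge\tilde h_m\langle\bar\mu_m(E_m)\rangle$ and $\tilde h_m\le1$ for large $m$,
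$$
P_{\tilde\mu_m}(E_m)-P_{\bar\mu_m}(E_m)\le|\tilde\mu_m(E_m)-\bar\mu_m(E_m)|+\eps^2 .
$$
With surface measures taken for $\tilde\mu_m$, this reads
$$
\int G_m\,d\sigma_{E_m}\le\Big|\int_{E_m}G_m\,d\tilde\mu_m\Big|+2\eps .
$$
By Lemma \ref{lma:compact}, a subsequence of $(E_m)$ converges to a Cheeger set $E$ of $\nu\otimes\gamma_N$, and $\sigma_{E_m}\to\sigma_E$ weakly. The properties of $G_m$ from Step 2 yield
\begin{equation}\label{eq:limit}
\int G\,d\sigma_E\le\Big|\int_EG\,d(\nu\otimes\gamma_N)\Big| .
\end{equation}

By Lemma \ref{lma:structure}(1), $E=\{(r,y):(r,y\cdot\theta)\in E'\}$ for a Cheeger set $E'$ of $\nu\otimes\gamma_1$. The conditional mean of $y_i^2-1$ given $y\cdot\theta=t$ is $\theta_i^2(t^2-1)$. With $\beta=\sum_i\theta_i^2\beta_i\ge0$, inequality \eqref{eq:limit} becomes
$$
\int\beta(r)(t^2-1)\,d\sigma_{E'}\le\Big|\int_{E'}\beta(r)(t^2-1)\,d(\nu\otimes\gamma_1)\Big|\le\int\beta(r)\,|t|\,d\sigma_{E'} .
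$$
In the last step we integrated in $t$, using $(t^2-1)\varphi(t)=-(t\varphi(t))'$. Thus $\sum_i\theta_i^2\int\beta_i\,q\,d\sigma_{E'}\le0$, which contradicts \eqref{eq:criterion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Take $\alpha=\min\{\delta,\frac1{100}\}$ and fix $m$ as in Proposition \ref{prop:lift}. We make the mixture finite in two steps.

First, let $X^K$ be the nearest point to $X$ in the closed centered ball $B_K$ of radius $K$. Given $b$, the laws of $Z+X^K$ and $Z+\Pi X^K$ are Lipschitz images of $\gamma_{2n}$, with a constant independent of $b$ and $K$. As $K\to\infty$, their densities converge uniformly to the corresponding Gaussian densities, also uniformly in $b$. By Lemma \ref{lma:compact}, the strict inequalities of Proposition \ref{prop:lift} persist when $X$ is replaced by $X^K$ with $K$ large.

Second, the law of $X^K$ is a weak limit of uniform measures on finite subsets of $B_K$. We apply Lemma \ref{lma:compact} to the families $\gamma_n(\cdot-a)$ and $\gamma_n(\cdot-\Pi a)$, $a\in B_K$. This gives a mixture $\mu=\frac1k\sum_j\gamma_n(\cdot-a_j)$ with $h_{\mu^\Pi}<h_\mu<\delta$.

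Finally, $\mu^\Pi$ is the image of $\mu\otimes\gamma_n$ under the $1$-Lipschitz map $(x,x')\mapsto\Pi x+(\mathrm{Id}-\Pi)x'$. By Lemma \ref{lma:sections}, $h_{\mu\otimes\gamma_1}=h_{\mu\otimes\gamma_n}\le h_{\mu^\Pi}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sets}]
Cheeger sets exist by Lemma \ref{lma:compact}. A set $A\times\R^\ell$ has Cheeger ratio at least $h_\mu>h_{\mu\otimes\gamma_1}=h_{\mu\otimes\gamma_\ell}$, so it is not one of them.

Let $E$ be a Cheeger set of $\mu\otimes\gamma_1$. By Lemma \ref{lma:sections} and what we just proved, $E_x$ is a proper half-line for all $x$ in a set of positive measure. For each unit vector $\theta\in\R^\ell$, the set $\{(x,y):(x,y\cdot\theta)\in E\}$ is a Cheeger set of $\mu\otimes\gamma_\ell$. Nonparallel vectors $\theta$ give different sets.
\end{proof}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:main2}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
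The identity $h_{\mu\otimes\gamma_\ell}=h_{\mu\otimes\gamma_1}$ is part of Lemma \ref{lma:sections}, and the upper bound follows by testing with the sets $A\times\R$. We have $h_\mu>0$, because $\mu$ has a Cheeger set.

For the lower bound we use that, for $t,c\in[0,1]$,
$$
(1-c)\,t+c\,(1-t)\le|t-c|+2t(1-t).
$$
Indeed, the two sides agree at $t=0,c,1$, the left side is affine in $t$, and the right side is concave on $[0,c]$ and on $[c,1]$. Let $f\in BV_{\rm loc}$ take values in $[0,1]$ and let $c$ be a median of $f$ under $\mu$. We put $t=f$ and integrate. By \eqref{eq:L1}, \eqref{eq:parabola} and the Cauchy--Schwarz inequality,
\begin{align*}
\Big\langle\int f\,d\mu\Big\rangle&\le\int\big(|f-c|+2f(1-f)\big)\,d\mu\le\frac1{h_\mu}\int|Df|\,d\mu+\sqrt{\frac\pi2}\int I(f)\,d\mu\\
&\le\Big(\frac1{h_\mu^2}+\frac\pi2\Big)^{1/2}\int\sqrt{|Df|^2+I(f)^2}\,d\mu .
\end{align*}
The claim follows from \eqref{eq:ehrhard}.
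\end{proof}

\end{document}
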